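\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mput}{\mathcal{M}_{\mathrm{put}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\dv}{div}

\title{Fitting Manifolds to Locally Flat Sets:\\
A Dimension-Free Reifenberg Theorem\\ and a Sharp $\sqrt d$ Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that in every ball of radius $r$ centered at one of its points, a set $X$ is within two-sided distance $\delta r$ of a $d$-dimensional plane. The usual way to turn this information into a manifold is to average the planes with a partition of unity, and the resulting theorems require $\delta$ to be small in terms of $d$. We show that it suffices for $\delta$ to be below an absolute constant. Under this assumption, $X$ is within $C\delta r$ of a manifold that is locally a $C\delta$-Lipschitz graph, with $C$ absolute. If $X$ is closed and satisfies the assumption at all smaller scales, then $X$ is itself a bi-H\"older manifold. Both statements hold in Hilbert space, even for planes of infinite dimension. Curvature behaves differently. For bounded $X\subset\R^n$, we construct a $C^2$ manifold within $C\delta r$ of $X$, with tangent spaces within $C\delta$ of the given planes, whose curvature is at most $C\sqrt d\,\delta/r$. We prove that this order is optimal for such manifolds. The main tool is a new approximate squared-distance function, defined as a supremum of quadratic polynomials.
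\end{abstract}

\section{Introduction}

A standard check of the manifold hypothesis is to look at the data in small balls and see whether they are spread over a $d$-dimensional plane. If they are, one would like to conclude that an actual manifold lies near the data. This passage from local planes to a global manifold is the geometric core of manifold fitting.

\citet*{FMN} carry it out with an approximate squared-distance function (asdf). They average the squared distances to the local planes using bump functions, and they recover a manifold as the ridge of the average. \citet{MN} show that asdfs can be built directly from a uniform noiseless sample, by kernel density estimation or by local principal components analysis (PCA). They close by asking how precise the constants of this theory can be made. The main issue is dimension. The number of overlapping bump functions grows with $d$, so the guarantees apply only when the data are flat to an accuracy that depends on $d$. This leaves a basic question open. Does a fixed small amount of local flatness imply that there is a manifold, whatever the dimension? If so, how smooth is that manifold?

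We answer both questions. Call a set $X$ $(\delta,r)$-flat if it is within two-sided distance $\delta r$ of a plane in each ball of radius $r$ centered on $X$ (Definition~\ref{def:flat}). Below, $c$ and $C$ are absolute constants and $\delta\le c$.

First, the existence of a Lipschitz manifold costs nothing in dimension. A $(\delta,r)$-flat set is within Hausdorff distance $C\delta r$ of a set that is locally a $C\delta$-Lipschitz graph over the given planes (Theorem~\ref{thm:lip}). A closed set that is $(\delta,r)$-flat for all $r\le r_0$ is a topological manifold with bi-H\"older charts (Theorem~\ref{thm:reif}). This is the theorem of \citet{Reif}, with an absolute flatness threshold. Both results hold in any Hilbert space, and the planes may have infinite dimension and codimension.

Second, curvature costs exactly a factor of $\sqrt d$. For a bounded $(\delta,r)$-flat set in $\R^n$ with $d$-dimensional planes, we construct a $C^2$ manifold $\Mput$ whose tangent spaces are within $C\delta$ of those planes and for which
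\[
H(X,\Mput)\le C\delta r,\qquad
\text{curvature}(\Mput)\le \frac{C\sqrt d\,\delta}{r},\qquad
\reach(\Mput)\ge\frac{cr}{1+\sqrt d\,\delta}
\]
(Theorem~\ref{thm:smooth}). For every $d$ and every small $\delta$, there is a set for which no manifold of comparable accuracy in position and tangent spaces has curvature of smaller order (Theorem~\ref{thm:lower}). When $\delta\le d^{-1/4}$, the corresponding obstruction to large reach needs no assumption on tangent spaces.

The upper bounds rest on an asdf that uses no partition of unity. It is a supremum of quadratic polynomials, and its Hessian is within $C\delta$ of the projection onto the local normal space. It need not have a third derivative, so we do not take its ridge. We take the attractor of gradient descent, and then smooth that attractor by a self-consistent form of local PCA. The results are deterministic and geometric; we make no claims about running time or sample complexity.

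\subsection{Related work}

The closest result is the solution of the geometric Whitney problem by \citet*[Theorem~2]{FIKLN}. If $\delta$ is below a threshold depending on $d$, they obtain a manifold within $5\delta r$ of $X$, with reach at least $r/3$ and curvature at most $C(d)\delta/r$. Theorems~\ref{thm:smooth} and~\ref{thm:lower} determine the dependence on $d$ in statements of this form, once $5$ and $1/3$ are replaced by suitable absolute constants: $C(d)$ has order $\sqrt d$, and the threshold has order $1/\sqrt d$. For data with Gaussian noise from a manifold of reach $\tau$, \citet*{FILN} design special weights to avoid an exponential loss in $d$, and obtain reach $c\tau/d^6$. Recent statistical work, such as that of \citet{LY} and \citet{QY}, treats the dimension as fixed. \citet{ON} studies the qualitative problem for sets that need not fill out their planes.

Reifenberg's theorem has many extensions; see \citet{DT}. The versions of \citet*{ENV} allow an infinite-dimensional ambient space, but their constants depend on the dimension of the planes. We do not know of an earlier version without that dependence.

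Several of our ideas have precedents. Dimension-free $C^{1,1}$ results for scalar functions go back to \citet{Wells} and \citet{LL}; see also \citet*{ALM}. Our asdf is a relative of the Lasry--Lions regularization. That regularization keeps the Hessian near one fixed quadratic form, whereas we need it to follow a form that changes from place to place. Bounding the second differences of an envelope by averaging shifted competitors is a classical device \citep[see, e.g.,][]{BT}. Section~\ref{sec:attractor} uses the cone argument from the theory of normally hyperbolic invariant manifolds \citep{Fen}, and Section~\ref{sec:reif} is Reifenberg's iteration. The smoothing in Section~\ref{sec:pca} is a variant of moving least squares \citep{Levin,SL}. Our lower bound is a quantitative, geometric counterpart of a result of \citet{Tsar}, who found a Lipschitz map between Hilbert spaces that cannot be uniformly approximated by maps with uniformly continuous derivative.

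\subsection{Outline}

Section~\ref{sec:background} fixes notation and collects standard facts. Section~\ref{sec:asdf} constructs the asdf. Section~\ref{sec:descent} uses it to prove the two dimension-free theorems. Section~\ref{sec:pca} constructs $\Mput$, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:discussion} lists some remaining questions.

\section{Technical background and assumptions}\label{sec:background}

The letters $c,C$ denote positive absolute constants whose values may change from line to line. A quantity is \emph{small} if it is below a suitable absolute constant.

\subsection{Manifolds}

Let $\HH$ be a real Hilbert space with norm $|\cdot|$ and open balls $B(x,r)$. A \emph{plane} is a closed affine subspace. We use one symbol for a closed linear subspace and for the orthogonal projection onto it. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $H(\cdot,\cdot)$ is Hausdorff distance. Subspaces of the same finite dimension satisfy $\|T-T'\|=\|(I-T)T'\|$.

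From now on, a \emph{$d$-manifold} is a compact $d$-dimensional $C^2$ submanifold of some $\R^n$, without boundary. Its \emph{curvature} $\kappa(\M)$ is the supremum of $|\mathrm{II}(v,v)|$ over unit tangent vectors $v$, where $\mathrm{II}$ is the second fundamental form. Its \emph{reach} is the largest $\tau$ such that each point at distance less than $\tau$ from $\M$ has only one nearest point in $\M$.

\begin{thm}[\citealp{Fed}, Theorem 4.18]\label{thm:federer}
Every $d$-manifold satisfies
\[
\reach(\M)^{-1}=\sup\left\{\frac{2\dist(p'-p,T_p\M)}{|p'-p|^2}\;:\;p,p'\in\M,\ p\ne p'\right\}.
\]
In particular, $\kappa(\M)\le\reach(\M)^{-1}$.
\end{thm}

\subsection{Model}

The following hypothesis takes the place of the cylinder packets of \citet{FMN} and \citet{MN}. It does not presuppose an underlying manifold.

\begin{defn}\label{def:flat}
A nonempty set $X\subset\HH$ is \emph{$(\delta,r)$-flat} if each $x\in X$ lies on a plane $A_x$ such that
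\begin{enumerate}
\item every point of $X\cap B(x,r)$ is within $\delta r$ of $A_x$, and
\item every point of $A_x\cap B(x,r)$ is within $\delta r$ of some point of $X$.
\end{enumerate}
We write $A_x=x+T_x$ and $N_x=I-T_x$.
\end{defn}

\begin{lem}\label{lem:planes}
Let $\delta<1/4$, and let $x,y\in X$ satisfy $|x-y|\le r/2$. Any planes $A_x,A_y$ as in Definition~\ref{def:flat} satisfy $\|T_x-T_y\|\le24\delta$. This includes two choices of plane at the same point.
\end{lem}

\begin{proof}
Take $v\in T_y$ with $|v|=r/4$, and $x'\in X$ within $\delta r$ of $y+v$. Both $x'$ and $y$ lie in $B(x,r)$, so $|N_xv|\le3\delta r$. Hence $\|N_xT_y\|\le12\delta$, and likewise $\|N_yT_x\|\le12\delta$. Now use $T_x-T_y=T_xN_y-N_xT_y$.
\end{proof}

\subsection{Second differences}

The next fact is standard \citep{LL}.

\begin{lem}\label{lem:c11}
Let $G$ be a real function on a ball of radius one in $\HH$. Suppose that $|G|\le K$, and that $|G(x+h)+G(x-h)-2G(x)|\le K|h|^2$ whenever $x\pm h$ lie in the ball. Then $G$ is differentiable, $\Lip(\nabla G)\le K$, and $|\nabla G|\le CK$.
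\end{lem}

\begin{proof}
The functions $K|x|^2/2\pm G$ are bounded and midpoint convex, hence convex and continuous. On a finite-dimensional slice through the center, the mollifications of $G$ have Hessians between $-KI$ and $KI$. This gives the Lipschitz bound on the slice, and Taylor's formula gives the gradient bound. The bounds do not depend on the slice, so they hold in $\HH$.
\end{proof}

\subsection{A compactly supported kernel}

In Section~\ref{sec:pca} we need a kernel with bounded support that behaves like a Gaussian. Put $\beta(\xi)=1-100|\xi|^2$. Let $\xi\in\R^d$ be a random vector with density $w=e^{-W}$ proportional to $\beta_+^{d+10}$, and write $\|\cdot\|_p$ for $L^p$ norms under this law. The variable $100|\xi|^2$ has the $\mathrm{Beta}(d/2,d+11)$ distribution. It follows that
\[
\E\,\xi\xi^\top=s^2I,\qquad s:=\frac1{10\sqrt{3d+22}},\qquad \E\,\beta^{-4}\le16 .
\]
Direct differentiation gives $(2s^2)^{-1}I\preceq D^2W\preceq2s^{-2}\beta^{-2}I$ where $\beta>0$. For a vector field $V$, let $\dv_wV=\dv V-\langle\nabla W,V\rangle$.

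\begin{lem}\label{lem:kernel}
Let $f$ be $\ell$-Lipschitz with $\E f(\xi)=0$.
\begin{enumerate}
\item[(a)] If $f$ is real-valued, then $\|f\|_2\le\sqrt2\,\ell s$.
\item[(b)] If $f$ is vector-valued and $B$ is a matrix, then $\|Bf\|_4\le C\ell s\|B\|_F$.
\item[(c)] For smooth $\phi$ and $V$, we have $\E[D\phi\,V]=-\E[\phi\dv_wV]$ and
\[
\|\dv_wV\|_2\le Cs^{-1}\|V\|_4+\sup\|DV\|_F .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The inequality of \citet{BL} states that $\operatorname{Var}f\le\E\langle(D^2W)^{-1}\nabla f,\nabla f\rangle$. Thus $\operatorname{Var}f\le2s^2\E|\nabla f|^2$, which gives (a). Applying it to $f^2$ gives $\E f^4\le20\ell^4s^4$ for real $f$. If $b_i$ are the rows of $B$, then $\|Bf\|_4^2\le\sum_i\|\langle b_i,f\rangle\|_4^2$, which gives (b).

The density vanishes to order at least $11$ on the boundary of its support, so integration by parts produces no boundary terms. It yields the first identity in (c), and also
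\[
\E(\dv_wV)^2=\E\big[\langle D^2W\,V,V\rangle+\operatorname{tr}\big((DV)^2\big)\big].
\]
By Cauchy--Schwarz, the first term is at most $8s^{-2}\|V\|_4^2$. The second is at most $\sup\|DV\|_F^2$.
\end{proof}

\section{An asdf without a partition of unity}\label{sec:asdf}

In this section we glue together any family of quadratic polynomials in which nearby members nearly agree. By a \emph{quadratic} we mean a continuous real polynomial on $\HH$ of degree at most two.

\subsection{Definition of the asdf}

Let $X\subset\HH$, and let a quadratic $q_z$ be given for each $z\in X$. Put
\[
e_a(y)=1+|y-a|^2,\qquad m_z(a)=2+|a-z|^2 .
\]
We assume that for some $\lambda>0$ and every $a\in\HH$,
\begin{equation}\label{eq:compatible}
|q_z-q_{z'}|\le\lambda e_a\ \text{ on }\HH\qquad\text{for all }z,z'\in X\cap B(a,7).
\end{equation}
Call a pair $(a,P)$ \emph{admissible} if $\dist(a,X)<2$ and $P$ is a quadratic satisfying
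\begin{equation}\label{eq:admissible}
|P-q_z|\le\lambda\,m_z(a)\,e_a\ \text{ on }\HH
\end{equation}
for all $z\in X\cap B(a,3)$. Let $L=4800$. On $U=\{x:\dist(x,X)<1\}$, define
\begin{equation}\label{eq:F}
F(x)=\sup\big\{P(x)-L\lambda|x-a|^2\;:\;(a,P)\text{ admissible},\ |x-a|<1\big\}.
\end{equation}

A supremum of quadratics with controlled Hessians has second differences that are bounded below. The work is to bound them above. We do this by showing that admissible pairs are almost closed under shifting and averaging. All nearby constraints are imposed at once, so their number never enters the estimates.

\subsection{Two properties of admissible pairs}

Fix $z_0\in X$. Subtracting one quadratic from all the $q_z$ subtracts it from $F$, and dividing the $q_z$ and $\lambda$ by a positive number divides $F$ by that number. In the next two lemmas we therefore assume
\[
q_{z_0}=0,\qquad\lambda=1 .
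\]
Let $Z=X\cap B(z_0,5)$. The first lemma shows that the cutoffs in the definition are harmless.

\begin{lem}\label{lem:local}
Let $a\in B(z_0,2)$. Then $|q_z|\le e_a$ for all $z\in Z$. The pair $(a,P)$ is admissible if and only if \eqref{eq:admissible} holds for all $z\in Z$, and in that case $|P|\le6e_a$. Moreover, for $x\in B(z_0,1)$ we have $0\le F(x)\le6$ and
\begin{equation}\label{eq:Flocal}
F(x)=\sup\big\{P(x)-L|x-a|^2\;:\;(a,P)\text{ admissible},\ a\in B(z_0,2)\big\}.
\end{equation}
\end{lem}

\begin{proof}
We have $B(a,3)\subset B(z_0,5)\subset B(a,7)$. The bound on $q_z$ thus follows from \eqref{eq:compatible}, and the constraints for $z\in Z$ imply admissibility. Conversely, let $(a,P)$ be admissible. Taking $z=z_0$ gives $|P|\le6e_a$. For $z\in Z$ with $|a-z|\ge3$, it follows that $|P-q_z|\le7e_a\le m_z(a)e_a$.

The pair $(x,0)$ is admissible, so $F(x)\ge0$. Every pair in \eqref{eq:F} appears in \eqref{eq:Flocal}. A pair in \eqref{eq:Flocal} has value at most $6-(L-6)|x-a|^2$. This is at most $6$, and it is negative if $|x-a|\ge1$.
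\end{proof}

\begin{lem}\label{lem:average}
Let $(a+k,P_+)$ and $(a-k,P_-)$ be admissible, with $a\pm k\in B(z_0,2)$. For $h\in\HH$, put
\[
\bar P(y)=\tfrac12\big[P_+(y+h)+P_-(y-h)\big],\qquad j=h-k,\qquad t=80\big(|h|^2+|j|^2\big).
\]
Then $\big(a,\bar P/(1+t)\big)$ is admissible.
\end{lem}

\begin{proof}
Fix $z\in Z$ and $y\in\HH$, and write $m=m_z(a)$ and $e=e_a(y)$. Since $|q_z|\le e_a$, the homogeneous quadratic part of $q_z$ is at most $|h|^2$ in absolute value at $h$. So the average of $q_z(y\pm h)$ is within $|h|^2$ of $q_z(y)$. By Lemma~\ref{lem:local},
\begin{align*}
|\bar P(y)-q_z(y)|&\le|h|^2+\tfrac12\sum_\pm m_z(a\pm k)\,e_{a\pm k}(y\pm h)\\
&=|h|^2+(m+|k|^2)(e+|j|^2)+4\langle a-z,k\rangle\langle y-a,j\rangle .
\end{align*}
Here $|a-z|\le7$, $m\le51$, $|k|\le2$, $e\ge1$ and $|y-a|\le e/2$. The right side is therefore at most
\[
me+\big(|h|^2+62|j|^2+8|k|^2\big)e\le(m+t)e,
\]
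where we used $|k|^2\le2|h|^2+2|j|^2$. Since $|q_z(y)|\le e$ and $m\ge2$,
\[
\left|\frac{\bar P(y)}{1+t}-q_z(y)\right|\le\frac{|\bar P(y)-q_z(y)|+t|q_z(y)|}{1+t}\le\frac{m+2t}{1+t}\,e\le me.\qedhere
\]
\end{proof}

\subsection{$F$ follows every local quadratic}

\begin{thm}\label{thm:glue}
Assume \eqref{eq:compatible}. For every $z_0\in X$, the function $G=F-q_{z_0}$ is differentiable on $B(z_0,1)$, and on this ball
\[
0\le G\le6\lambda,\qquad|\nabla G|\le C\lambda,\qquad\Lip(\nabla G)\le C\lambda .
\]
\end{thm}

\begin{proof}
Normalize as above, so that $G=F$. Let $x\pm h\in B(z_0,1)$. Each function of $x$ appearing in \eqref{eq:Flocal} becomes convex when $(L+6)|x|^2$ is added, because $|P|\le6e_a$. Hence
\[
\tfrac12\big[F(x+h)+F(x-h)\big]\ge F(x)-(L+6)|h|^2 .
\]
For the opposite inequality, take any two pairs appearing in \eqref{eq:Flocal}, and write them as $(a\pm k,P_\pm)$. Use the notation of Lemma~\ref{lem:average}, and let $P=\bar P/(1+t)$. Since $|(x\pm h)-(a\pm k)|<3$, we have $|\bar P(x)|\le60$. Thus $\bar P(x)\le P(x)+60t=P(x)+L|h|^2+L|j|^2$, and
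\begin{align}
\tfrac12\sum_\pm\Big[P_\pm(x\pm h)-L|x-a\pm j|^2\Big]&=\bar P(x)-L|x-a|^2-L|j|^2\notag\\
&\le P(x)-L|x-a|^2+L|h|^2 .\label{eq:concave}
\end{align}
The pair $(a,P)$ is admissible, so the right side is at most $F(x)+L|h|^2$. Taking suprema over the two pairs gives
\[
\tfrac12\big[F(x+h)+F(x-h)\big]\le F(x)+L|h|^2 .
\]
Lemmas~\ref{lem:local} and~\ref{lem:c11} finish the proof.
\end{proof}

For finite $X\subset\R^n$, evaluating $F(x)$ is a convex problem. For fixed $a$, the constraints \eqref{eq:admissible} are linear matrix inequalities of size $n+1$ in the coefficients of $P$. The case $h=0$ of \eqref{eq:concave} shows that the optimal value, including the penalty, is concave in $a$.

\section{Gradient descent}\label{sec:descent}

Let $X\subset\HH$ be $(\delta,r)$-flat with $\delta$ small, and rescale so that $r=100$. Take
\[
q_z(y)=\tfrac12|N_z(y-z)|^2=\tfrac12\dist(y,A_z)^2 .
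\]
For $z,z'\in X\cap B(a,7)$, flatness and Lemma~\ref{lem:planes} give
\[
|N_z(y-z)-N_{z'}(y-z')|\le\|N_z-N_{z'}\|\,|y-z'|+|N_z(z'-z)|\le C\delta(1+|y-a|).
\]
So \eqref{eq:compatible} holds with $\lambda=C\delta$. Let $F$ be the resulting asdf, and let
\[
\Phi(z)=z-\nabla F(z),\qquad z\in U,
\]
be one step of gradient descent. Fix $\eps=C\delta\ge100\delta$ large enough that Theorem~\ref{thm:glue} gives, for all $x\in X$ and $z\in B(x,1)$,
\begin{equation}\label{eq:Phi}
\Phi(z)=x+T_x(z-x)+R_x(z),\qquad|R_x|\le\eps,\qquad\Lip(R_x)\le\eps .
\end{equation}
Then $\|T_x-T_y\|\le\eps$ for $x,y\in X$ with $|x-y|\le50$. We will use three further consequences of \eqref{eq:Phi} and flatness without comment. Every $z\in\Phi(U)$ has $\dist(z,X)\le2\eps$. A point with $\dist(z,X)\le2\eps$ is within $3\eps$ of $A_x$ whenever $|z-x|\le50$. Such a point is moved by at most $4\eps$ under $\Phi$.

\begin{defn}\label{def:sheet}
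A closed set $S\subset\HH$ is a \emph{sheet} for $X$ at scale $100$ if, for every $x\in X$,
\begin{enumerate}
\item[(i)] $\dist(z,X)\le2\eps$ for all $z\in S$;
\item[(ii)] $|N_x(z-z')|\le60\eps|z-z'|$ for all $z,z'\in S\cap B(x,1)$;
\item[(iii)] each $u\in T_x$ with $|u|\le9/10$ equals $T_x(z-x)$ for some $z\in S\cap B(x,1)$.
\end{enumerate}
Sheets at other scales are defined by rescaling.
\end{defn}

The point in (iii) is unique by (ii). It has the form $x+u+g_x(u)$, where $g_x$ takes values in $N_x$, $|g_x|\le3\eps$ and $\Lip(g_x)\le120\eps$. Composing with the nearest-point projection onto the ball $|u|\le9/10$ extends $g_x$ to all of $T_x$ with the same bounds.

\subsection{The attractor is a Lipschitz manifold}\label{sec:attractor}

Let $S_1$ be the closure of $\Phi(U)$, and let $S_k$ be the closure of $\Phi(S_{k-1})$. These sets decrease, since $S_1\subset U$. Define
\[
\M_0=\bigcap_{k\ge1}S_k .
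\]
The next two lemmas show that $S_k$ is thin in the normal directions and has no holes in the tangential ones.

\begin{lem}\label{lem:thin}
Let $b_k=3(2\eps)^k$. For $x\in X$ and $z,z'\in S_k\cap B(x,1)$,
\[
|N_x(z-z')|\le60\eps|z-z'|+b_k .
\]
\end{lem}

\begin{proof}
The left side is at most $6\eps$. This settles the cases $k=1$ and $|z-z'|\ge1/10$. Otherwise, by continuity, we may assume $z=\Phi(y)$ and $z'=\Phi(y')$ with $y,y'\in S_{k-1}$. Choose $x'\in X$ within $3\eps$ of $z$. Then $y,y'\in B(x',1)$. By \eqref{eq:Phi} and induction,
\[
|y-y'|\le|z-z'|+61\eps|y-y'|+b_{k-1},
\]
so $|y-y'|\le2|z-z'|+2b_{k-1}$. Using \eqref{eq:Phi} again,
\begin{equation}\label{eq:cone}
|N_x(z-z')|\le\eps|z-z'|+|N_{x'}(z-z')|\le\eps|z-z'|+\eps|y-y'| .
\end{equation}
This is at most $3\eps|z-z'|+b_k$.
\end{proof}

\begin{lem}\label{lem:onto}
Let $x\in X$, $z\in S_k\cap B(x,1)$, and $v\in T_x$ with $|v|\le2$. There is $z'\in S_k$ with $T_x(z'-z)=v$ and $|z'-z|\le2|v|$.
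\end{lem}

\begin{proof}
We use induction on $k$. We first show that for $z\in S_k\cap B(x,10)$ and $v\in T_x$ with $0<|v|\le1/10$, some $z'\in S_k$ satisfies
\begin{equation}\label{eq:step}
|T_x(z'-z)-v|\le(1/10+C\eps)|v|,\qquad|N_x(z'-z)|\le C\eps|v| .
\end{equation}
After moving $z$ by at most $\eps|v|$, we may assume $z=\Phi(y)$. Here $y\in U$ if $k=1$, and $y\in S_{k-1}$ if $k\ge2$.

Suppose $k=1$, and choose $x'\in X$ with $|y-x'|<1$. We can arrange that $|T_{x'}(y-x')|\le1/10$. If this fails, replace $x'$ by a point of $X$ within $\eps$ of the projection of $y$ onto $A_{x'}$. The new point satisfies $|y-x'|\le\sqrt{0.99}+\eps<1$ and $|T_{x'}(y-x')|\le2\eps$. Now put
\[
y'=y+v-|v|(y-x').
\]
Then $y'\in B(x',1)$ and $|y'-y|\le2|v|$. Since $\|T_x-T_{x'}\|\le\eps$, formula \eqref{eq:Phi} shows that $z'=\Phi(y')$ satisfies \eqref{eq:step}.

Suppose $k\ge2$, and choose $x'\in X$ within $3\eps$ of $y$. By induction there is $y'\in S_{k-1}$ with $T_{x'}(y'-y)=T_{x'}v$ and $|y'-y|\le2|v|$. Again $y'\in B(x',1)$, and $z'=\Phi(y')$ satisfies \eqref{eq:step}. The constant $C$ does not depend on $k$.

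Now let $z$ and $v$ be as in the lemma. Apply \eqref{eq:step} repeatedly. At step $i$, take $v_i$ to be the remaining tangential error, shortened to length $1/10$ if necessary. The norm of that error drops by at least $|v_i|/2$, so $\sum_i|v_i|\le2|v|$. Step $i$ has length at most $2|v_i|$. The iterates therefore stay in $B(x,10)$ and converge to a point $z'\in S_k$. It satisfies $T_x(z'-z)=v$ and $|N_x(z'-z)|\le2C\eps|v|\le|v|$.
\end{proof}

\begin{thm}\label{thm:lip}
There are absolute constants $c,C$ with the following property. Let $X$ be a $(\delta,r)$-flat subset of a Hilbert space, with $\delta\le c$ and planes of any finite or infinite dimension. Then $\M_0$ is a sheet for $X$ at scale $r$. In particular, $H(X,\M_0)\le C\delta r$, and in each ball $B(x,r/200)$ with $x\in X$, the set $\M_0$ coincides with a graph
\[
\Gamma_x=\{x+u+g_x(u):u\in T_x\},\qquad g_x:T_x\to N_x,\quad|g_x|\le C\delta r,\quad\Lip(g_x)\le C\delta .
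\]
\end{thm}

\begin{proof}
Take $r=100$. Condition (i) of Definition~\ref{def:sheet} is clear, and (ii) follows from Lemma~\ref{lem:thin}.

For (iii), fix $x\in X$. We claim that for each $k$ and each $u\in T_x$ with $|u|\le9/10$, there is $z_k\in S_k\cap B(x,1)$ with $T_x(z_k-x)=u$. If $S_k$ meets $B(x,1)$, then Lemma~\ref{lem:onto} provides a point with this projection. That point is within $3\eps$ of $A_x$, so it lies in $B(x,1)$. Now $S_1$ meets $B(x,1)$ at $\Phi(x)$. If the claim holds for $k$, then $S_{k+1}$ meets $B(x,1)$ at $\Phi(z_k)$, where $z_k$ is taken for $u=0$. This proves the claim.

For $l\ge k$, both $z_k$ and $z_l$ lie in $S_k$, so Lemma~\ref{lem:thin} gives $|z_k-z_l|\le2b_k$. The limit of the $z_k$ lies in $\M_0$ and is within $3\eps$ of $x+u$. This proves (iii).
\end{proof}

\subsection{Reifenberg's theorem in every dimension}\label{sec:reif}

If $X$ is flat at all small scales, we can move $\M_0$ onto $X$ by taking one gradient step at each scale.

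\begin{lem}\label{lem:refine}
Suppose $X$ is $(\delta,200)$-flat as well as $(\delta,100)$-flat. Let $S$ be a sheet at scale $200$, and let $\Phi$ be the map at scale $100$. On $S$, the map $\Phi-\mathrm{id}$ is bounded by $C\eps$ and is $C\eps$-Lipschitz. The image $\Phi(S)$ is a sheet at scale $100$.
\end{lem}

\begin{proof}
Let $T'_x$ be the subspaces used at scale $200$. Both families of planes show that $X$ is $(2\delta,100)$-flat. Hence $\|T'_x-T_x\|\le48\delta\le\eps$ by Lemma~\ref{lem:planes}.

Points of $S$ have distance at most $4\eps$ from $X$, so $|\Phi-\mathrm{id}|\le C\eps$ on $S$. This gives the Lipschitz bound for pairs at distance at least $1/2$. A closer pair $y,y'\in S$ lies in a common ball $B(x,1)$ with $x\in X$, and
\[
|\Phi(y)-\Phi(y')-(y-y')|\le|N_x(y-y')|+\eps|y-y'|\le62\eps|y-y'| .
\]
Thus $\Phi$ is bi-Lipschitz on $S$, and $\Phi(S)$ is closed.

Condition (i) holds for $\Phi(S)$, and it implies (ii) for pairs at distance at least $1/10$. For closer pairs, (ii) follows from \eqref{eq:cone} and $|y-y'|\le2|\Phi(y)-\Phi(y')|$. For (iii), let $g$ be the graph function of $S$ over $T'_x$. On $\{v\in T_x:|v|\le0.95\}$, consider
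\[
v\mapsto T_x\big[\Phi\big(x+T'_xv+g(T'_xv)\big)-x\big].
\]
This map differs from the identity by a map that is bounded by $C\eps$ and is $C\eps$-Lipschitz. By the contraction principle, its image contains the ball of radius $9/10$. The corresponding points of $\Phi(S)$ lie in $B(x,1)$.
\end{proof}

\begin{thm}\label{thm:reif}
There are absolute constants $c,C$ with the following property. Let $X$ be a closed subset of a Hilbert space that is $(\delta,r)$-flat for all $0<r\le r_0$, with $\delta\le c$. The planes may have any dimension. Let $\M_0$ be the set of Theorem~\ref{thm:lip} at scale $r_0$. There is a homeomorphism $f:\M_0\to X$ such that $|f(z)-z|\le C\delta r_0$ and, for $|z-z'|\le r_0$,
\[
c\left(\frac{|z-z'|}{r_0}\right)^{1+C\delta}\le\frac{|f(z)-f(z')|}{r_0}\le C\left(\frac{|z-z'|}{r_0}\right)^{1-C\delta}.
\]
In particular, every $x\in X$ has a neighborhood in $X$ that is bi-H\"older equivalent to a ball of $A_x$.
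\end{thm}

\begin{proof}
Take $r_0=100$. Let $\Phi_j$ be the gradient step at scale $2^{-j}r_0$, and let $f_j=\Phi_j\circ\dots\circ\Phi_1$ on $\M_0$, with $f_0=\mathrm{id}$. By Lemma~\ref{lem:refine}, $f_j(\M_0)$ is a sheet at scale $2^{-j}r_0$, and the $f_j$ converge uniformly to a map $f$. There is $\gamma=C\delta\le1/8$ such that, with $t=|z-z'|$,
\[
(1-\gamma)^jt-\gamma2^{-j}\le|f(z)-f(z')|\le(1+\gamma)^jt+\gamma2^{-j}\qquad(j\ge0).
\]
For the upper H\"older bound, take the least $j$ with $2^{-j}\le t$. For the lower bound, take the least $j$ with $2^{-j}\le(1-\gamma)^jt$. Together with the case $j=0$, these estimates show that $f$ is injective with uniformly continuous inverse. Its image is therefore closed. Since $H(f_j(\M_0),X)\to0$ and $X$ is closed, this image is $X$. Composing $f$ with the graph parametrizations of $\M_0$ gives the last assertion.
\end{proof}

\section{Self-consistent local principal components analysis}\label{sec:pca}

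From now on, $X\subset\R^n$ is bounded and $(\delta,r)$-flat, its planes have dimension $d\ge1$, and $\delta$ is small. Rescale so that $r=200$. By Theorem~\ref{thm:lip}, $\M_0$ agrees with $\Gamma_x$ in $B(x,1)$. We enlarge $\eps=C\delta$ so that it bounds $|g_x|$, $\Lip(g_x)$, $H(X,\M_0)$ and $\delta r$.

\subsection{Definition of the putative manifold}

Convolving one function $g_x$ with the kernel $w$ would give second derivatives of order $\eps/s$, that is, of order $\sqrt d\,\eps$. The result would depend on the chart, however. To avoid a second gluing, we let the smoothing select its own chart. Since $w$ is radial, we can regard $\xi$ as a random vector in any $d$-dimensional subspace.

\begin{defn}
Let $p\in\R^n$, and let $T$ be a $d$-dimensional subspace. The pair $(p,T)$ is \emph{balanced} for a set $S$ if there is a $1$-Lipschitz map $\gamma:\{\xi\in T:|\xi|\le1/10\}\to T^\perp$ such that $p+\xi+\gamma(\xi)\in S$ for all $\xi$, and
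\[
\E\,\gamma(\xi)=0,\qquad\E\,\gamma(\xi)\xi^\top=0 .
\]
We call $p$ a \emph{center} of $S$. Let $\Mput$ be the set of centers of $\M_0$.
\end{defn}

Thus $p$ is the mean of a weighted patch of $S$, and $T$ is an invariant subspace of its covariance. The weights themselves are computed from $p$ and $T$.

\subsection{The centers of a graph}

In this subsection, $\Gamma$ is the graph of a map $g:T_0\to T_0^\perp$, where $\dim T_0=d$, $|g|\le\eps$ and $\Lip(g)\le\eps$. Put $N_0=I-T_0$.

\begin{lem}\label{lem:apriori}
If $(p,T)$ is balanced for $\Gamma$, then $|N_0p|\le\eps$ and $\|T-T_0\|\le2\eps$.
\end{lem}

\begin{proof}
Let $y(\xi)=p+\xi+\gamma(\xi)$. The map $N_0y=g(T_0y)$ is bounded by $\eps$ and is $\sqrt2\eps$-Lipschitz. The first bound follows from $p=\E y$. For unit vectors $\nu\in N_0$ and $v\in T$, balance and Lemma~\ref{lem:kernel}(a) give
\[
s^2\langle\nu,v\rangle=\E\big[\langle\nu,y-p\rangle\langle v,\xi\rangle\big]\le2\eps s^2 .
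\]
Hence $\|T-T_0\|=\|N_0T\|\le2\eps$.
\end{proof}

If $\|T-T_0\|\le3\eps$, then $\Gamma$ is also an entire $C\eps$-Lipschitz graph over $p+T$, by the contraction principle. For such $T$, balance consists only of the two moment equations. We now differentiate those equations. It is essential to measure the variation of $T$ in the Frobenius norm, because Bessel's inequality controls that norm with no loss in $d$.

\begin{lem}\label{lem:implicit}
Let $(p,T)$ be balanced for $\Gamma$. Choose orthonormal coordinates with $p=0$ and $T=\R^d\times\{0\}$. The balanced pairs near $(p,T)$ are exactly
\[
\big((a,b(a)),\ \operatorname{graph}Q(a)\big),\qquad a\text{ near }0\text{ in }\R^d,
\]
for $C^2$ maps $b$ and $Q$ with values in $\R^{n-d}$ and $\R^{(n-d)\times d}$. For every unit vector $a$,
\[
|Db(0)a|\le C\eps,\qquad|D^2b(0)(a,a)|\le C\eps/s .
\]
\end{lem}

\begin{proof}
In the new coordinates, $\Gamma$ is the graph of a $C\eps$-Lipschitz map $f$ with $\E f(\xi)=0$. Consider a nearby pair $((a,b),\operatorname{graph}Q)$. The point $(u,f(u))$ of $\Gamma$ whose projection onto this pointed plane has orthonormal coordinates $\xi$ is determined by
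\begin{equation}\label{eq:u}
u-a+Q^\top(f(u)-b)=(I+Q^\top Q)^{1/2}\xi .
\end{equation}
Its normal component is the image of
\[
\rho=f(u)-b-Q(u-a)
\]
under an injective linear map that depends only on $Q$. Define $\mathcal E\phi=(\E\phi,\ s^{-1}\E\,\phi\xi^\top)$, and give its values the Euclidean--Frobenius norm. Bessel's inequality says that $\|\mathcal E\phi\|\le\|\phi\|_2$. The pair is balanced exactly when $\Psi(a,b,Q):=\mathcal E\rho$ vanishes.

Changing variables from $\xi$ to $u$ gives
\begin{equation}\label{eq:jac}
\Psi=\int\big(\rho,\ s^{-1}\rho\,\xi^\top\big)\,w(\xi)\,\frac{\det(I+Q^\top Df(u))}{\det(I+Q^\top Q)^{1/2}}\,du,
\end{equation}
where $\xi$ is now the explicit function of $(u,a,b,Q)$ defined by \eqref{eq:u}. So $\Psi$ is $C^2$, although $f$ is only Lipschitz. If we replace $f$ by mollifications, recentered to have mean zero, then the first two derivatives of $\Psi$ converge by dominated convergence. In estimating those derivatives we may therefore assume that $f$ is smooth. We will use only $\E f=0$ and $\|Df\|\le C\eps$.

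Differentiate along the line $t\mapsto(ta,tb,tQ)$ at $t=0$, keeping $\xi$ fixed. From \eqref{eq:u},
\begin{align*}
\dot u&=V:=a-Q^\top f,&\ddot u&=Q^\top Q\xi-2Q^\top(Df\,V-b),\\
\dot\rho&=Df\,V-b-Q\xi,&\ddot\rho&=D^2f(V,V)+Df\,\ddot u-2Q(V-a).
\end{align*}
Lemma~\ref{lem:kernel}(b) gives $\|V\|_4\le|a|+C\eps s\|Q\|_F$. Consequently,
\[
\big\|D\Psi(0)(a,b,Q)+(b,sQ)\big\|\le C\eps\big(|a|+\eps s\|Q\|_F\big).
\]
In the variables $(b,sQ)$, the partial derivative of $\Psi$ is thus invertible, with inverse of norm at most $2$. The implicit function theorem gives the maps $b$ and $Q$. It also shows that every tangent vector $(a,b,Q)$ to the solution set with $|a|=1$ satisfies
\[
|b|+s\|Q\|_F\le C\eps .
\]

It remains to prove $\|\mathcal E\ddot\rho\|\le C\eps/s$ for such a vector. We have $\|V\|_4\le C$ and $\|DV\|_F=\|Q^\top Df\|_F\le C\eps^2/s$. Hence $\|\dv_wV\|_2\le C/s$ by Lemma~\ref{lem:kernel}(c). We also have $\|\ddot u\|_2\le C\eps^2/s$ and $\|Q(V-a)\|_2\le C\eps/s$. This bounds the last two terms of $\ddot\rho$. For the first, write
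\[
D^2f(V,V)=D(Df\,V)\,V-Df\,(DV\,V).
\]
The last term has $L^2$ norm at most $C\eps^3/s$. To bound $\mathcal E$ of the other term, test it against $\phi(\xi)=\nu+B\xi/s$, where $|\nu|^2+\|B\|_F^2\le1$. Lemma~\ref{lem:kernel}(b) gives $\|\phi\|_4\le C$. Integration by parts and H\"older's inequality give
\begin{align*}
\big|\E\langle D(Df\,V)\,V,\phi\rangle\big|
&=\big|\E\big[\langle Df\,V,\phi\rangle\dv_wV\big]+s^{-1}\E\langle Df\,V,BV\rangle\big|\\
&\le C\eps\|V\|_4\|\phi\|_4\|\dv_wV\|_2+C\eps s^{-1}\|V\|_2^2\le C\eps/s .
\end{align*}
Thus the second derivative of $\Psi$ along this tangent vector is at most $C\eps/s$. Differentiating $\Psi(ta,b(ta),Q(ta))=0$ twice, and using the bound on the inverse, proves the lemma.
\end{proof}

\begin{lem}\label{lem:graph}
The centers of $\Gamma$ form the graph of a $C^2$ map $\hat g:T_0\to T_0^\perp$ with
\[
|\hat g|\le\eps,\qquad\|D\hat g\|\le C\eps,\qquad|D^2\hat g(v,v)|\le C\sqrt d\,\eps|v|^2 .
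\]
\end{lem}

\begin{proof}
Let $\mathcal S$ be the set of triples $(\theta,p,T)$ such that $\theta\in[0,1]$ and $(p,T)$ is balanced for the graph of $\theta g$. Consider
\[
\pi:\mathcal S\to[0,1]\times T_0,\qquad\pi(\theta,p,T)=(\theta,T_0p).
\]
Write the moment equations as integrals over $T_0$, using the parametrization $u\mapsto u+\theta g(u)$. As in \eqref{eq:jac}, they are jointly $C^2$ in $(\theta,p,T)$ for $\|T-T_0\|<3\eps$. By Lemma~\ref{lem:apriori}, $\mathcal S$ is therefore closed and $\pi$ is proper.

The implicit function theorem in Lemma~\ref{lem:implicit} applies with $\theta$ as a parameter. The tangent space of each local family of centers is within $C\eps$ of $T$, hence within $C\eps$ of $T_0$. So $\pi$ is a local homeomorphism, and being proper, it is a covering map. For $\theta=0$, the balanced pairs are exactly $(p,T_0)$ with $p\in T_0$. The covering thus has one sheet, and the centers for $\theta=1$ form a $C^2$ graph.

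The first two bounds follow from what we have just shown. Lemma~\ref{lem:implicit} bounds the second fundamental form of this graph by $C\eps/s\le C\sqrt d\,\eps$ at every point. Since the slope is small, the bound on $D^2\hat g$ follows.
\end{proof}

\subsection{$\Mput$ has curvature of order at most $\sqrt d\,\delta/r$}

\begin{thm}\label{thm:smooth}
There are absolute constants $c,C$ with the following property. Let $X\subset\R^n$ be bounded and $(\delta,r)$-flat, with $d$-dimensional planes and $\delta\le c$. Then $\Mput$ is a $d$-manifold, and
\begin{enumerate}
\item[(a)] $H(X,\Mput)\le C\delta r$;
\item[(b)] $\|T_p\Mput-T_x\|\le C\delta$ for $p\in\Mput$ and $x\in X$ with $|p-x|\le r/4$;
\item[(c)] $\dist(p'-p,T_p\Mput)\le C\sqrt d\,\delta\,|p'-p|^2/r$ for $p,p'\in\Mput$ with $|p'-p|\le r/800$.
\end{enumerate}
Consequently $\kappa(\Mput)\le C\sqrt d\,\delta/r$ and $\reach(\Mput)\ge cr/(1+\sqrt d\,\delta)$.
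\end{thm}

\begin{proof}
Take $r=200$. A $1$-Lipschitz map with mean zero on a ball of radius $1/10$ is bounded by $1/5$. So the patch of a balanced pair $(p,T)$ lies within $3/10$ of $p$. Two things follow. Every center of $\M_0$ is within $3/10+\eps$ of $X$. And for $x\in X$, the sets $\M_0$ and $\Gamma_x$ have the same centers in $B(x,1/2)$.

By Lemma~\ref{lem:graph}, $\Mput$ coincides in $B(x,1/2)$ with the graph over $A_x$ of a map $\hat g_x$. These balls cover the closure of $\Mput$. Hence $\Mput$ is a closed and bounded $C^2$ submanifold without boundary. Part (a) follows from $|\hat g_x|\le\eps$ and flatness. Part (b) follows from the slope bound and Lemma~\ref{lem:planes}. By (a), two points of $\Mput$ at distance at most $1/4$ lie in a common ball $B(x,1/2)$, so Taylor's formula gives (c).

For pairs at distance greater than $1/4$, we have $\dist(p'-p,T_p\Mput)\le4|p'-p|^2$. Theorem~\ref{thm:federer} gives the reach bound. The curvature bound follows from (c).
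\end{proof}

When the data do come from a manifold, the reach of the output no longer depends on the scale $r$. The hypothesis below allows both gaps in the sample and arbitrary bounded noise.

\begin{cor}\label{cor:learning}
Let $\M$ be a $d$-manifold of reach at least $\tau$, and let $H(X,\M)\le\eta$ with $0<\eta\le c\tau$. Then $X$ is $(\delta,r)$-flat with $d$-dimensional planes, where $r=\sqrt{\eta\tau}$ and $\delta=Cr/\tau$. For any choice of such planes,
\[
H(\Mput,\M)\le C\eta,\qquad\reach(\Mput)\ge c\tau/\sqrt d .
\]
\end{cor}

\begin{proof}
For $x\in X$, let $\bar x$ be its nearest point in $\M$, and consider the plane $x+T_{\bar x}\M$. Theorem~\ref{thm:federer} gives the first flatness condition, with error $C(\eta+r^2/\tau)$. Geodesics of $\M$ have curvature at most $1/\tau$, so $\dist(\bar x+v,\M)\le|v|^2/(2\tau)$ for $v\in T_{\bar x}\M$. This gives the second condition. By Lemma~\ref{lem:planes}, any other valid choice of $T_x$ is within $C\delta$ of $T_{\bar x}\M$.

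Theorem~\ref{thm:smooth}(a) gives the Hausdorff bound. For $|p'-p|>r/800$, parts (a) and (b), with Theorem~\ref{thm:federer} applied to $\M$, give
\[
\dist(p'-p,T_p\Mput)\le C\big(|p'-p|^2/\tau+\eta+\delta|p'-p|\big)\le C|p'-p|^2/\tau .
\]
For closer pairs, part (c) gives the bound $C\sqrt d\,|p'-p|^2/\tau$. Now apply Theorem~\ref{thm:federer} to $\Mput$.
\end{proof}

\section{The factor $\sqrt d$ is necessary}\label{sec:lower}

Our example is a product of $d$ closed helices. Each helix has slope of order $\delta$, and so does the product. The radii of the helices, however, add in the Euclidean norm. A manifold within $\eta$ of the product must therefore follow helices of radius about $\eta/\sqrt d$, and these are sharply curved.

\begin{thm}\label{thm:lower}
Let $d\ge1$, $0<\delta\le1/10$ and $\eta>0$. There is a compact set $X\subset\R^{4d}$ that is $(\delta,1)$-flat with $d$-dimensional planes, such that the following holds for every $d$-manifold $\M\subset\R^n$, $n\ge4d$.
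\begin{enumerate}
\item[(a)] If each $p\in\M$ has a point $x\in X$ with $|p-x|\le\eta$ and $\|T_p\M-T_x\|\le1/4$, then
\[
\kappa(\M)\ge c\sqrt d\,\delta^2/\eta .
\]
\item[(b)] If $H(\M,X)\le\eta$, with no assumption on tangent spaces, then
\[
\reach(\M)\le C\eta\max\left\{1,\frac1{\sqrt d\,\delta^2}\right\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\sigma=8\eta/(\delta\sqrt d)$. Let $R$ be an integer multiple of $\sigma$ that is very large in terms of $d$, $\delta$ and $\eta$. On the flat torus $\mathbb T=(\R/2\pi R\mathbb Z)^d$, define
\[
Z(t)=\big(Re^{it_j/R}\big)_{j=1}^d,\qquad
J(t)=\big(\tfrac12\delta\sigma e^{it_j/\sigma}\big)_{j=1}^d,\qquad
Y=(Z,J)\in\mathbb C^d\times\mathbb C^d .
\]
Put $X=Y(\mathbb T)$. For $x=Y(t)$, let $T_x$ be the range of the linear isometry $E_tv=(DZ(t)v,0)$. Since $J$ is $\delta/2$-Lipschitz,
\begin{equation}\label{eq:helix}
|Y(t+v)-Y(t)-E_tv|\le\frac\delta2|v|+\frac{|v|^2}{2R}.
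\end{equation}
If $|Y(t')-Y(t)|<1$, then $t'=t+v$ with $|v|\le\frac\pi2|Z(t')-Z(t)|\le\frac\pi2$. So \eqref{eq:helix} gives both flatness conditions when $R$ is large.

(a) Write $z_j(p)$ and $\zeta_j(p)$ for the coordinates of $p$ in the two copies of $\mathbb C^d$. On the $2\eta$-neighborhood of $X$, define a map $\theta$ into $\mathbb T$ by $\theta_j(p)=R\arg z_j(p)$. Then $\theta(Y(t))=t$, $D\theta(Y(t))=E_t^\top$ and $\|D^2\theta\|\le C/R$.

For large $R$, we have $\|D\theta\|\le2$, and the hypothesis gives $|D\theta(p)v|\ge|v|/2$ for $v\in T_p\M$. Hence $\theta:\M\to\mathbb T$ is a local diffeomorphism. Give $\M$ the flat metric pulled back by $\theta$. Let $\partial_j$ be the lifted coordinate vector fields, and let $\mu$ be the normalized volume measure.

A local inverse $\psi$ of $\theta$ satisfies $|\partial_j\psi|\le2$. The normal part of $\partial_j^2\psi$ is therefore at most $4\kappa(\M)$. The identity $D\theta\,\partial_j^2\psi=-D^2\theta(\partial_j\psi,\partial_j\psi)$ then bounds its tangential part by $C(\kappa(\M)+1/R)$. It follows that
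\begin{equation}\label{eq:second}
|\partial_j^2\zeta_j|\le C\big(\kappa(\M)+1/R\big)\quad\text{on }\M .
\end{equation}

If $|p-Y(t)|\le\eta$, then $\theta(p)$ is within $2\eta$ of $t$. Thus $|\zeta(p)-J(\theta(p))|\le2\eta$. By Cauchy--Schwarz and the choice of $\sigma$,
\[
\operatorname{Re}\sum_{j=1}^d\zeta_je^{-i\theta_j/\sigma}\ge\frac{d\delta\sigma}2-2\eta\sqrt d=\frac{d\delta\sigma}4\quad\text{on }\M .
\]
Integrate this inequality, and integrate by parts twice in each term. By \eqref{eq:second},
\[
\frac{d\delta\sigma}4\le\sigma^2\sum_{j=1}^d\left|\int_\M(\partial_j^2\zeta_j)\,e^{-i\theta_j/\sigma}\,d\mu\right|\le Cd\sigma^2\big(\kappa(\M)+1/R\big).
\]
For large $R$, this gives $\kappa(\M)\ge c\delta/\sigma$, which is (a).

(b) We may assume $\reach(\M)\ge1000\eta$. Given $p\in\M$, choose $x=Y(t)$ within $\eta$ of $p$. Let $v$ be a unit vector, let $\ell=100\eta$, and choose $p'\in\M$ within $\eta$ of $Y(t+\ell v)$. By \eqref{eq:helix},
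\[
|p'-p-\ell E_tv|\le2\eta+\delta\ell/2+\ell^2/(2R)\le\ell/10 .
\]
Theorem~\ref{thm:federer} gives $\dist(p'-p,T_p\M)\le(1.1\ell)^2/(2000\eta)\le\ell/10$. Hence $\|T_p\M-T_x\|\le1/5$, and (a) applies. Finally, $\reach(\M)\le1/\kappa(\M)$.
\end{proof}

Take $\eta=K\delta$ with $K$ fixed. Part (a) gives $\kappa(\M)\ge c\sqrt d\,\delta/K$, which matches Theorem~\ref{thm:smooth} for all $d$ and all small $\delta$. If $\delta\le d^{-1/4}$, part (b) shows that every $d$-manifold within $K\delta$ of $X$ has reach at most $CK/(\sqrt d\,\delta)$. If $\delta\ge d^{-1/4}$, it shows that the reach is at most $C\eta$. This is the order attained trivially by placing small disjoint spheres at the points of a net of $X$.

\section{Discussion}\label{sec:discussion}

Local flatness below an absolute threshold yields a Lipschitz manifold in every dimension. It yields a $C^2$ manifold of comparable accuracy at the price of a factor $\sqrt d$ in curvature, and that price cannot be lowered. Thus the dependence on dimension in the usual constructions has two sources. The part that concerns existence and topology comes from the method of gluing. The part that concerns curvature is present in the problem itself.

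Three questions remain. First, our bounds match when the Hausdorff error is a fixed multiple $K$ of $\delta r$. We do not know the best curvature when $K$ is allowed to grow with $d$. Second, Theorem~\ref{thm:lower} limits what can be deduced from flatness alone. It does not show that the loss in Corollary~\ref{cor:learning} is necessary, since a manifold of reach $\tau$ is assumed to exist there. Third, the asdf is evaluated by convex optimization, and it would be useful to know whether the whole construction can be implemented in time polynomial in $d$, $n$ and the number of data points.

\end{document}
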